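# Optimal Quantization of Measures in Sliced Wasserstein Distances via Projective Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Wasserstein distances compare probability measures through their one-dimensional projections. Xu, Korba and Slepčev (2022) asked how well $n$ particles can approximate a target in these distances, and observed rates close to $n^{-1/2-1/(2d)}$ in experiments. We determine the optimal rate, up to logarithmic factors, for light-tailed analytic targets such as Gaussian mixtures. The result covers every dimension $d\ge2$, every finite transport order and every $L^q$ average over directions, with equal or free weights. For the sliced 1-Wasserstein distance the rate is $n^{-1}$ in every dimension. For the max-sliced 1-Wasserstein distance it is $n^{-1/2-1/d}$. The particles are unions of projective images of lattices. We also show that $n^{-1/2-1/(2d)}$ is the exact worst-case rate for these two distances when the target is an arbitrary measure on the cube.

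## 1. Introduction

Many sampling and integration methods replace a distribution $\pi$ on $\mathbb R^d$ by $n$ particles. The best achievable accuracy depends on how the error is measured. In Wasserstein distance it is of order $n^{-1/d}$ (Graf & Luschgy, 2000). For Maximum Mean and Kernel Stein Discrepancies with sufficiently smooth kernels, Xu et al. (2022) showed that equally weighted particles reach $n^{-1}$ up to logarithms.

The same authors also evaluated particle systems in the sliced 1-Wasserstein distance (Xu et al., 2022, Appendix E.4). They found rates close to $n^{-1/2-1/(2d)}$, which they had predicted for a grid, and posed the optimal rate for sliced Wasserstein distances as an open problem. Classical half-space discrepancy bounds give the same exponent. To our knowledge, no better exponent was known for a Gaussian target. In the max-sliced distance, we know of none even for the uniform measure on a square.

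In this paper we solve the problem up to logarithmic factors. Let $\mathrm{SW}_{p,q}$ be the $L^q$ norm, over directions, of the $p$-Wasserstein distance between projections. Set

$$\alpha=\alpha(p,q)=\frac1d\left(1+\frac1{\min\{p,q,2\}}+\frac{d-2}{\min\{q,2\}}\right),\qquad \gamma=\min\Big\{\alpha,\frac1p\Big\}.\tag{1}$$

For light-tailed analytic targets, the optimal error is $n^{-\gamma}$ with equal weights and $n^{-\alpha}$ with free weights.

| Distance | Equal weights | Free weights |
|---|---|---|
| Sliced $W_1$ ($p=q=1$) | $n^{-1}$ | $n^{-1}$ |
| Max-sliced $W_1$ ($p=1$, $q=\infty$) | $n^{-\frac12-\frac1d}$ | $n^{-\frac12-\frac1d}$ |
| Mean of $W_p$ ($q=1$) | $n^{-1/p}$ | $n^{-1}$ |
| $1\le p=q\le2$ | $n^{-1/p}$ | $n^{-\frac1d-\frac{d-1}{dp}}$ |
| $p,q\ge2$ | $n^{-1/p}$ | $n^{-\frac12-\frac1{2d}}$ |

*Table 1. Optimal rates, up to logarithmic factors.*

For example, there are $n$ points in the plane whose projection on *every* line is within $(\log n)^C/n$ of the projected Gaussian in $W_1$. Up to logarithms, this is as accurate as quantizing each projection separately.

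Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 constructs the particles. Section 5 contains the quantization theorems, and the appendices complete the proofs.

**Notations.** Throughout, $d\ge2$, $1\le p<\infty$, $1\le q\le\infty$, and $n$ is large. Constants $c,C>0$ may depend on $d,p,q$ and the target. The letter $L$ denotes a bound of the form $C(\log n)^C$. All three may change from line to line. We write $d\theta$ for the uniform probability on $\mathbb S^{d-1}$, $P_\theta(x)=x\cdot\theta$, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For a finite multiset $X$, let $\delta_X=\sum_{x\in X}\delta_x$. Densities are identified with their measures.

## 2. Background

### 2.1. Sliced Wasserstein Distances

For probability measures with finite $p$-th moments, let

$$\mathrm{SW}_{p,q}(\mu,\pi)=\big\|W_p(P_{\theta\#}\mu,P_{\theta\#}\pi)\big\|_{L^q(d\theta)}.$$

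The case $q=1$ is the distance $d_{sw,p}$ of Xu et al. (2022). The case $q=p$ is the usual sliced distance (Rabin et al., 2012), and $q=\infty$ is the max-sliced distance. The whole family is studied by Kitagawa & Takatsu (2023). It is nondecreasing in both $p$ and $q$.

### 2.2. Half-space Discrepancy

For a signed measure $\nu$ of total mass zero, define

$$F_\nu(\theta,t)=\nu\{x:x\cdot\theta\le t\},\qquad \|\nu\|_{p,q}=\big\|\,\|F_\nu(\theta,\cdot)\|_{L^p(\mathbb R)}\big\|_{L^q(d\theta)}.$$

Then $\mathrm{SW}_{1,q}(\mu,\pi)=\|\mu-\pi\|_{1,q}$. Lemma A.1 compares the two quantities when $p>1$.

Matoušek (1995) proved that any $M$ points can be two-colored with imbalance $O(M^{1/2-1/(2d)})$ in every half-space. Repeatedly halving a large i.i.d. sample gives a standard consequence. For every probability measure $\varrho$ and every $N$, there is a multiset $X$ of $N$ points in its support with

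$$\sup_{\theta,t}|F_{\delta_X-N\varrho}(\theta,t)|\le C_dN^{\frac12-\frac1{2d}}.\tag{2}$$

## 3. Related Work

**Discrepancy of uniform measures.** Beck & Chen (1993) showed that the average half-plane discrepancy in a planar convex body can be $O(\log^2n)$. Chen & Travaglini (2011) obtained $O(\log^dn)$ for the cube, when $n$ is the $d$-th power of an odd integer. For these uniform targets, their results already give the exponent $1$ when $p=q=1$. They do not treat non-uniform densities or the worst direction. We use the Fourier analysis of polytopes from this literature (Brandolini et al., 1997) and the cut-and-project idea of Meyer (1972).

**Quantization in related metrics.** The norm $\|\cdot\|_{2,2}$ is a multiple of the energy distance. Its quantization rate is $n^{-1/2-1/(2d)}$ for regular compactly supported densities (Colasanto et al., 2026). The effect of tails on equal-weight quantization on the line is studied by Xu & Berger (2019) and Bencheikh & Jourdain (2022). That effect accounts for the term $1/p$ in (1).

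**Comparison with Wasserstein distances.** Bobkov & Götze (2024), Carlier et al. (2025), Niles-Weed & Shkrob (2026) and Zighem (2026) identify the sharp exponents for bounding $W_1$ by sliced distances. For $p=1$ and measures on a fixed ball, those inequalities imply the lower bound $cn^{-\alpha}$. Our Lemma A.3 follows their duality method. Zighem's extremal examples include densities that oscillate along a pencil of hyperplanes, a geometry that also appears below. Our main contribution is the matching upper bounds, in which one measure is prescribed and the other must consist of $n$ points.

## 4. Projective Lattices

A lattice has small discrepancy for most half-spaces. The exceptions come in parallel families, so they accumulate in a few directions. A projective map turns parallel families into pencils, which spreads the exceptions over many directions. It also changes the density of the points, and we use this freedom to represent non-uniform targets.

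Let $\Omega=[-1,1]^d$, $\Sigma=[0,\frac1{8d}]^d$ and $\ell_\sigma(x)=1-\sigma\cdot x$. A *block* with parameter $\sigma\in\Sigma$ is a function on $\Omega$ of the form

$$A(x)\,\ell_\sigma(x)^{-d-2},\qquad A\text{ affine and nonnegative on }\Omega.$$

Put $K=\lceil\log_2n\rceil$. Let $\eta=\eta(d)>0$ be a small constant, fixed in Appendix B. A positive smooth function $\varrho$ on $\Omega$ is *flat* if

$$|\partial^\beta\varrho|\le\beta!\,(\eta K^{-2})^{|\beta|}\varrho\quad\text{on }\Omega,\qquad1\le|\beta|\le K+1.$$

Flatness is preserved when a subcube is rescaled to $\Omega$. For small $\eta$, it implies $\frac12\le\varrho/\varrho(0)\le2$.

The next two lemmas are proved in Appendices B and C.

**Lemma 4.1.** *Every flat $\varrho$ is within $C4^{-K}\varrho(0)$, uniformly on $\Omega$, of a sum of at most $CK^d$ blocks whose parameters satisfy $|\sigma|\ge\eta K^{-2}$.*

**Lemma 4.2.** *Let $\varrho$ be a block of integral one with $|\sigma|\ge\eta K^{-2}$, and let $1\le m\le n$ be an integer. There is a random multiset $X\subset\Omega$ of exactly $m$ points such that $\nu=\delta_X-m\varrho$ satisfies*

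$$\sup_{\theta,t}\mathbb E|F_\nu(\theta,t)|\le L\tag{3}$$

*and, almost surely,*

$$\sup_{\theta,t}|F_\nu(\theta,t)|\le Lm^{1-1/d},\qquad\sup_\theta\int|F_\nu(\theta,t)|\,dt\le Lm^{1-2/d}.\tag{4}$$

For $q\le2$, a few blocks suffice. To control the worst direction when $d\ge3$, we use independent lattices in many small cubes.

**Proposition 4.3.** *Suppose $p\le\min\{q,2\}$. For every flat probability density $\varrho$ and every $1\le N\le n$, there is a multiset $X\subset\Omega$ of $N$ points with*

$$\|\delta_X-N\varrho\|_{p,q}\le LN^{1-\alpha}.$$

*Proof.* Let $k=1$ if $q\le2$, and $k=\lceil N^{(d-2)/(2d(d-1))}\rceil$ otherwise. Put $m=Nk^{-d}\ge c$.

Split $\Omega$ into $k^d$ equal subcubes and apply Lemma 4.1 in each. After normalizing, we obtain a probability density $\sum_iw_i\varrho_i$ within $Cn^{-2}$ of $\varrho$ in $L^1$. Each $\varrho_i$ is a rescaled block of integral one. Each subcube carries at most $L$ blocks, and $w_i\le Ck^{-d}$.

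List the blocks cube by cube, with the cubes in lexicographic order, and set

$$m_i=\Big\lfloor N\sum_{l\le i}w_l\Big\rfloor-\Big\lfloor N\sum_{l<i}w_l\Big\rfloor.$$

Then $\sum_im_i=N$ and $m_i\le Cm$. Apply Lemma 4.2 independently to each block with $m_i\ge1$. Let $X$ be the union of the resulting multisets $X_i$. Write $\nu=\delta_X-N\varrho$ and $F_i=F_{\delta_{X_i}-m_i\varrho_i}$.

A hyperplane meets $O(k^{d-1})$ subcubes. In each of the $k^{d-1}$ rows, the subcubes strictly on one side of it are consecutive, so their rounding errors sum to at most one in absolute value. Hence

$$\Big|F_\nu-\sum_iF_i\Big|\le Lk^{d-1}.\tag{5}$$

All these functions vanish for $|t|>\sqrt d$. Moreover, $F_i(\theta,t)=0$ unless the hyperplane $\{x\cdot\theta=t\}$ meets the subcube of block $i$.

Interpolating the two bounds in (4) and rescaling gives, for all $\theta$,

$$\|F_i(\theta,\cdot)\|_p\le Lk^{-1/p}m^{1-\frac1d-\frac1{dp}}.\tag{6}$$

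For independent $Y_i\ge0$ and $1\le p\le2$, subadditivity and concavity of $y^{p-1}$ give

$$\mathbb E\Big(\sum_iY_i\Big)^p\le\sum_i\mathbb EY_i^p+\Big(\sum_i\mathbb EY_i\Big)^p.$$

Apply this to $Y_i=|F_i(\theta,t)|$. By (3), (4) and (5),

$$\mathbb E\|F_\nu(\theta,\cdot)\|_p^p\le Lk^{d-1}m^{(p-1)(1-1/d)}+Lk^{p(d-1)}.\tag{7}$$

*Case $q\le2$.* There are at most $L$ blocks, so (6) also holds for $F_\nu$. Combining it with (7) yields

$$\mathbb E\|\nu\|_{p,q}^q\le LN^{(q-p)(1-\frac1d-\frac1{dp})+(p-1)(1-\frac1d)}=LN^{q(1-\alpha)}.$$

*Case $q>2$.* Now $k^{d-1}\asymp N^{1/2-1/d}$, $m^{1-1/d}\asymp N^{1/2}$ and $1-\alpha=\frac12-\frac1{dp}$. Thus (6) is at most $LN^{1-\alpha}$, and (7) is at most $LN^{p(1-\alpha)}$.

For independent centered $Z_i$ in a separable Banach space and $r\ge2$, Ledoux & Talagrand (1991, Theorem 6.20) give

$$\Big(\mathbb E\big\|\textstyle\sum_iZ_i\big\|^r\Big)^{1/r}\le Cr\Big(\mathbb E\big\|\sum_iZ_i\big\|+\big(\mathbb E\max_i\|Z_i\|^r\big)^{1/r}\Big).$$

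Take $Z_i=F_i(\theta,\cdot)-\mathbb EF_i(\theta,\cdot)$ in $L^p$ and $r=\log n$. Together with (5), this gives $(\mathbb E\|F_\nu(\theta,\cdot)\|_p^r)^{1/r}\le LN^{1-\alpha}$ for each $\theta$. Taking the maximum over an $n^{-2}$-net of directions costs a factor $n^{C/r}=e^C$.

Finally, $|F_\nu|\le N$ and $\|F_\nu(\theta,\cdot)-F_\nu(\theta',\cdot)\|_1\le CN|\theta-\theta'|$. The $L^p$ norm of this difference is therefore at most $CN|\theta-\theta'|^{1/p}$, so the bound extends from the net to all directions.

In both cases some realization of $X$ satisfies the claim. □

## 5. Sliced Wasserstein Quantization

We study the equal-weight and free-weight errors

$$Q_n=\inf_{x_1,\dots,x_n}\mathrm{SW}_{p,q}\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\pi\Big),\qquad Q_n^{\rm w}=\inf_{|\operatorname{supp}\mu|\le n}\mathrm{SW}_{p,q}(\mu,\pi),$$

where $\mu$ ranges over probability measures.

**Assumption 1.** The target has density $\rho=e^{-U}$ with $U\in C^\infty(\mathbb R^d)$ and $U(x)\ge c|x|$ for large $|x|$. Each derivative of $U$ has at most polynomial growth.

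**Assumption 2.** There is a polynomial $V\ge1$ such that $|\partial^\beta\rho(x)|\le\beta!\,V(x)^{|\beta|}\rho(x)$ for all $x$ and $\beta$.

Assumption 1 is the hypothesis on the target in Xu et al. (2022, Theorem 5.4), imposed at every order. By Cauchy's estimates, Assumption 2 holds when $U$ is a polynomial. It is preserved under sums and products of densities. Finite mixtures of nondegenerate Gaussians therefore satisfy both assumptions.

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold, and let $\gamma$ be as in (1). For all large $n$,*

$$(\log n)^{-C}\,n^{-\gamma}\le Q_n\le(\log n)^C\,n^{-\gamma}.$$

*Under Assumption 1 alone, $Q_n=n^{-\gamma+o(1)}$.*

*Proof.* Choose $R=C\log n$ such that $\int_{|x|>R}(1+|x|^p)\,d\pi\le n^{-2p}$.

*Local upper bound.* For every flat probability density $\varrho$ and every $N\le n$, there are $N$ points in $\Omega$ with

$$\|\delta_X-N\varrho\|_{p,q}\le LN^{1-\gamma}.\tag{8}$$

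If $p\le\min\{q,2\}$, this follows from Proposition 4.3. If $q<p\le2$, apply that proposition to $(p,p)$ and use $\alpha(p,p)\ge1/p$. If $p>2$, use (2).

*Global upper bound.* Tile $[-R,R]^d$ by $J$ cubes $\Omega_j$ of half-side

$$r\le\frac{\eta}{K^2\sup_{[-R-1,R+1]^d}V},$$

with $J\le L$. Let $\pi_j$ be the normalized restriction of $\pi$ to $\Omega_j$. By Assumption 2, its density is flat after rescaling to $\Omega$.

Apply (8) with $n_j=\lfloor n\pi(\Omega_j)\rfloor$ to obtain $X_j\subset\Omega_j$, and set

$$\mu'=\frac1n\sum_j\delta_{X_j}+\pi_{\rm rest},\qquad\pi_{\rm rest}=\pi-\sum_j\frac{n_j}n\pi_j\ge0.$$

On the $r$-neighborhood of $\Omega_j$, the density $\rho$ varies by a bounded factor. The density of $P_{\theta\#}\pi$ is therefore at least $c\pi(\Omega_j)/r$ on $P_\theta(\Omega_j)$. Since $\mu'-\pi=\frac1n\sum_j(\delta_{X_j}-n_j\pi_j)$, Lemma A.1 and the triangle inequality give

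$$\mathrm{SW}_{p,q}(\mu',\pi)\le\frac{Cr}n\sum_j\pi(\Omega_j)^{\frac1p-1}Ln_j^{1-\gamma}\le Ln^{-\gamma}\sum_j\pi(\Omega_j)^{\frac1p-\gamma}\le LJn^{-\gamma}.\tag{9}$$

The mass of $\pi_{\rm rest}$ is a multiple of $1/n$, and its $p$-th moment is at most $LJ/n$. Move it to the origin. This produces an equal-weight measure with $n$ points, at an additional cost of $(LJ/n)^{1/p}$. The upper bound follows.

Under Assumption 1 alone, fix $\varepsilon>0$ and take $r\asymp n^{-\varepsilon}$. For each fixed $l$, the derivatives of order $l$ of the rescaled density are $O(r^l(\log n)^{C_l})$. For large $n$, its normalized Taylor polynomial of degree $\lceil2/\varepsilon\rceil$ is thus flat and differs from it by $O(1/n)$. Applying (8) to this polynomial changes the discrepancy by $O(1)$. Now $J\le Ln^{d\varepsilon}$, and the same argument gives $Q_n\le Ln^{-\gamma+d\varepsilon}$.

*Lower bound.* The projected densities of $\pi$ are uniformly bounded, and $\rho\ge c$ on $[0,1]^d$. Apply Lemmas A.1 and A.3 to the pair $(\min\{p,q,2\},\min\{q,2\})$. By monotonicity in $p$ and $q$,

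$$Q_n\ge Q_n^{\rm w}\ge cn^{-\alpha}.\tag{10}$$

Next, choose $\delta\ge1/L$ such that $\rho(x+\delta\theta)\ge\rho(x)/2$ for all $|x|\le R$ and all $\theta$. Fix $\theta$, and choose $t$ with $\pi\{x\cdot\theta>t\}=1/(2n)$. Then

$$\pi\{x\cdot\theta>t+\delta\}\ge\tfrac12\big(\tfrac1{2n}-n^{-2}\big)\ge\tfrac1{8n}.$$

The monotone coupling with an equal-weight measure sends the top $1/n$ of the projected mass to a single point. Of this mass, $1/(2n)$ lies below $t$ and at least $1/(8n)$ lies above $t+\delta$. Hence $W_p^p\ge(\delta/2)^p/(8n)$ in every direction, so $Q_n\ge n^{-1/p}/L$. □

*Remark 5.2.* For $p=1$, the same rates hold for the uniform measure on a cube. Its density is flat, so Proposition 4.3 and Lemma A.3 apply directly.

Free weights remove the obstruction in the tails. The next theorem is proved in Appendix D.

**Theorem 5.3.** *Under Assumptions 1 and 2, for all large $n$,*

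$$cn^{-\alpha}\le Q_n^{\rm w}\le(\log n)^Cn^{-\alpha}.$$

*Under Assumption 1 alone, $Q_n^{\rm w}=n^{-\alpha+o(1)}$.*

Some smoothness is necessary for any improvement on $n^{-1/2-1/(2d)}$, as we prove in Appendix E.

**Theorem 5.4.** *Let $p=1$ and $s\ge0$. For every $n$ there is a density on $[0,1]^d$, with values in $[\frac12,\frac32]$ and $C^s$ norm at most $C_{d,s}$, for which*

$$Q_n^{\rm w}\ge c_{d,s}\,n^{-\frac12-\frac1{2d}-\frac sd}.$$

*For every $q$, the suprema of $Q_n$ and $Q_n^{\rm w}$ over all probability measures on $[0,1]^d$ are both of exact order $n^{-1/2-1/(2d)}$.*

## 6. Conclusion

We determined the quantization exponents of smooth light-tailed targets for all the distances $\mathrm{SW}_{p,q}$. For $p=1$, the exponent suggested by earlier experiments is the worst-case exponent, and smooth targets admit strictly better configurations.

Our results concern existence in fixed dimension. The constants and logarithmic powers grow with $d$, and we have not optimized them. We leave open the sharp equal-weight rates under finite smoothness, and whether an interacting particle dynamics can find configurations of this quality.

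## A. Lemmas

The upper bound in the first lemma is the one-dimensional case of an inequality of Peyre (2018) and Ledoux (2017).

**Lemma A.1.** *Let $\mu_0,\mu_1$ be probability measures on $\mathbb R$ with finite $p$-th moments and distribution functions $G_0,G_1$. If $\mu_0$ has a bounded positive density $b$, then*

$$\|b\|_\infty^{1-p}\int|G_1-G_0|^p\le W_p^p(\mu_0,\mu_1)\le p^p\int|G_1-G_0|^pb^{1-p}.$$

*Proof.* For $p=1$ all three terms agree, so let $p>1$. Let $E$ be the region between the two graphs. By Fubini's theorem,

$$\int|G_1-G_0|^p=p\iint_E|u-G_0(t)|^{p-1}\,dt\,du,\qquad W_p^p=p\iint_E|G_0^{-1}(u)-t|^{p-1}\,dt\,du.$$

The lower bound follows because $G_0$ is $\|b\|_\infty$-Lipschitz.

For the upper bound, the curve $\mu_s=(1-s)\mu_0+s\mu_1$ solves the continuity equation with flux $G_0-G_1$. Since $\mu_s\ge(1-s)\mu_0$, its velocity has $L^p(\mu_s)$ norm at most $(1-s)^{1/p-1}(\int|G_1-G_0|^pb^{1-p})^{1/p}$. Integrating over $s\in(0,1)$ bounds $W_p$ (Ambrosio et al., 2005, Theorem 8.3.1). □

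**Lemma A.2.** *Let $P\subset\mathbb R^{d+1}$ be a convex polytope with diameter and number of facets at most $C$. There is a family of $O(1)$ orthonormal bases $(e_i)$ such that*

$$|\widehat{1_P}(\omega)|\le C\sum_{(e_i)}\prod_{i=1}^{d+1}(1+|\omega\cdot e_i|)^{-1}.$$

*Proof.* For a face $G$, let $\Pi_G$ be the projection onto its direction space, and let $I_G=\int_Ge^{-i\omega\cdot v}dv$. The divergence theorem gives $|I_G|\le|\Pi_G\omega|^{-1}\sum_{G'}|I_{G'}|$, where $G'$ ranges over the facets of $G$. When $|\Pi_G\omega|\le1$, use $|I_G|\le C$ instead. Induction on the dimension yields

$$|I_P|\le C\sum_{G_1\subset\dots\subset G_{d+1}=P}\ \prod_i(1+|\Pi_{G_i}\omega|)^{-1},\qquad\dim G_i=i.$$

For each chain, choose an orthonormal basis with $e_i$ parallel to $G_i$. □

We next set up the test functions for the lower bounds. For $f\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives

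$$f(x)=\int\phi_\theta(x\cdot\theta)\,d\theta,\qquad\hat\phi_\theta(\tau)=c_d|\tau|^{d-1}\hat f(\tau\theta).$$

Put $g_f(\theta,t)=\phi_\theta'(t)$. Integration by parts gives

$$\int f\,d(\pi-\mu)=\iint g_f\,F_{\mu-\pi}\,dt\,d\theta.\tag{11}$$

Split $[0,1]^d$ into $N=h^{-d}$ cubes with centers $c_i$. Fix a nonzero radial $\psi\in C_c^\infty(B(0,\frac12))$ with $|\psi|\le1$. For $z\in\mathbb R^N$, let $f_z(x)=\sum_iz_i\psi((x-c_i)/h)$. By scaling,

$$g_z(\theta,t):=g_{f_z}(\theta,t)=h^{-1}\sum_iz_i\,\Gamma\Big(\frac{t-c_i\cdot\theta}h\Big).\tag{12}$$

Up to a constant, $\Gamma$ is the $d$-th derivative of the Radon transform of $\psi$ when $d$ is odd, and the Hilbert transform of that derivative when $d$ is even. In both cases $|\Gamma(u)|+|\Gamma'(u)|\le C(1+|u|)^{-d-1}$. Any slab of width $h$ contains $O(h^{1-d})$ centers.

**Lemma A.3.** *Let $1\le p\le q\le2$. Suppose $\pi$ has a finite first moment and a density bounded below by a positive constant on $[0,1]^d$. Every probability measure $\mu$ with at most $n$ atoms satisfies $\|\mu-\pi\|_{p,q}\ge cn^{-\alpha}$.*

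*Proof.* Take $\psi\ge0$ and $2n\le N\le2^{d+1}n$. Set $z_i=1$ if the interior of cube $i$ contains no atom, and $z_i=0$ otherwise. Then $\int f_z\,d(\pi-\mu)\ge c$.

By (12), $\|g_z\|_\infty\le Ch^{-d}$. For $l=0,1$, Plancherel's identity gives

$$\iint|\partial_t^lg_z|^2=C\int|\xi|^{d+1+2l}|\hat f_z|^2\le Ch^{-d-1-2l}.$$

Since $\|u\|_\infty^2\le2\|u\|_2\|u'\|_2$ on $\mathbb R$, we also have $\|g_z\|_{L^2_\theta L^\infty_t}\le Ch^{-(d+2)/2}$.

Let $p',q'$ be the conjugate exponents. The point $(1/p',1/q')$ lies in the triangle with vertices $(0,0)$, $(\frac12,\frac12)$ and $(0,\frac12)$. Interpolating the three estimates by Hölder's inequality gives

$$\|g_z\|_{L^{q'}_\theta L^{p'}_t}\le Ch^{-d+\frac1{p'}+\frac{d-2}{q'}}=Ch^{-d\alpha}.$$

The claim follows from (11). □

## B. Proof of Lemma 4.1

Normalize $\varrho(0)=1$. For small $\eta$, Taylor's theorem shows that $\varrho$ is within $4^{-K}$ of a polynomial

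$$1+\sum_{1\le|\beta|\le K}c_\beta x^\beta,\qquad|c_\beta|\le(\eta K^{-2})^{|\beta|}.$$

Let $\Sigma'=[\eta K^{-2},\frac1{8d}]^d$, and let $\mathcal C$ be the convex cone generated by blocks with parameters in $\Sigma'$.

**Approximation by the cone.** We claim that $\operatorname{dist}(\varrho,\mathcal C)\le C4^{-K}$ in $C(\Omega)$. By the Hahn–Banach theorem, it suffices to show that $\int\varrho\,d\lambda\ge-C4^{-K}$ whenever $\lambda$ is a signed measure of total variation at most one that is nonnegative on $\mathcal C$.

Put $\Phi(\sigma)=\int\ell_\sigma^{-d-1}d\lambda$. Testing $\lambda$ on the blocks with $A=\ell_\sigma\pm x_i/2$ gives

$$|\partial_i\Phi|\le2(d+1)\Phi\quad\text{on }\Sigma'.$$

By Grönwall's lemma, $0\le\Phi\le C_0\Phi(\sigma_*)$ on $\Sigma'$, where $\sigma_*=\eta K^{-2}(1,\dots,1)$ and $C_0=e^{(d+1)/4}$.

Let $\Phi_K$ be the Taylor polynomial of degree $K$ of $\Phi$ at $0$, and let $M=\max_\Sigma|\Phi_K|$. Since $|\sigma\cdot x|\le1/8$, we have $|\Phi-\Phi_K|\le C4^{-K}$ on $\Sigma$. Markov's inequality for polynomials, applied one variable at a time, gives

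$$\max_\Sigma|\partial^\beta\Phi_K|\le(16dK^2)^{|\beta|}M.\tag{13}$$

Moving a point of $\Sigma$ to the nearest point of $\Sigma'$ therefore changes $\Phi_K$ by at most $16d^2\eta M$. Apply this to a maximizer of $|\Phi_K|$ and to the origin. We obtain

$$M\le C_0\Phi(0)+16d^2\eta(1+C_0)M+C4^{-K}.$$

For small $\eta$, it follows that $M\le2C_0\Phi(0)+C4^{-K}$.

For $1\le|\beta|\le K$, we have $\partial^\beta\Phi_K(0)=(d+1)\cdots(d+|\beta|)\int x^\beta d\lambda$. By (13),

$$\int\varrho\,d\lambda\ge\Phi(0)-M\sum_{\beta\ne0}(16d\eta)^{|\beta|}-4^{-K}.$$

Fix $\eta$ so small that the sum is also at most $1/(2C_0)$. The right side is then at least $-C4^{-K}$, which proves the claim.

**Reducing the number of blocks.** Choose a finite sum of blocks $S=\sum_i\varrho_i\in\mathcal C$ within $C4^{-K}$ of $\varrho$. In each block, truncate $\ell_\sigma^{-d-2}$ at degree $K$. This gives a polynomial $\tilde\varrho_i$ of degree at most $K+1$, with $|\varrho_i-\tilde\varrho_i|\le C4^{-K}\varrho_i$ pointwise.

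These polynomials lie in a space of dimension at most $CK^d$. By Carathéodory's theorem for cones, $\sum_i\tilde\varrho_i=\sum_ia_i\tilde\varrho_i$ with $a_i\ge0$ and at most $CK^d$ nonzero coefficients. Put $S'=\sum_ia_i\varrho_i$. Then $|S-S'|\le C4^{-K}(S+S')$. Since $K$ is large and $S\le C$, we conclude that $|S-S'|\le C4^{-K}$. □

## C. Proof of Lemma 4.2

**Lifting to a polytope.** The map $T(x)=x/\ell_\sigma(x)$ has Jacobian $\ell_\sigma^{-d-1}$ and inverse $y\mapsto y/(1+\sigma\cdot y)$. Hence $T_\#\varrho$ has density $(A/\ell_\sigma)\circ T^{-1}$, which is affine on the convex polytope $T(\Omega)$. This density is bounded by $C$, because $A\le2A(0)$ on $\Omega$ and $\int\varrho=1$.

The region under its graph is a convex polytope $P\subset\mathbb R^{d+1}$ of volume one, with bounded diameter and at most $2d+2$ facets. Furthermore, for $y=T(x)$,

$$x\cdot\theta\le t\iff y\cdot v_t\le t,\qquad v_t=\theta-t\sigma.\tag{14}$$

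Only $|t|\le\sqrt d$ matters, and in that range $\frac78\le|v_t|\le\frac98$.

Let $\phi$ be the convolution of $1_P$ with a standard mollifier of radius $\varepsilon=c/m$. By Lemma A.2,

$$|\hat\phi(\omega)|\le\Psi(\omega):=C(1+\varepsilon|\omega|)^{-1}\sum_{(e_i)}\prod_i(1+|\omega\cdot e_i|)^{-1}.$$

We have $\int\Psi\le L$. Also, $\Psi$ changes by at most a constant factor under translations of bounded length. We call this property *slow variation*.

**A random lattice.** Let $\Lambda\subset\mathbb R^{d+1}$ be a Haar-random lattice of covolume $1/m$, and let $u$ be a uniform shift modulo $\Lambda$. The dual lattice

$$\Lambda^*=\{\omega:e^{i\omega\cdot v}=1\text{ for all }v\in\Lambda\}$$

is also Haar-random. The mean value theorem of Siegel (1945) states that, for $f\ge0$,

$$\mathbb E\sum_{\omega\in\Lambda^*\setminus0}f(\omega)=\frac{c_d}m\int f.\tag{15}$$

For $\xi\in\mathbb R^d$, define

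$$w(\xi)=m\sum_{\omega\in\Lambda^*\setminus0}\Psi(\omega+(\xi,0)).$$

This function varies slowly, and $\mathbb Ew(\xi)\le L$ for every $\xi$.

Consider the boxes $B_{a,b}=[-a,a]\times[-b,b]^{d-1}$, with first axis along $\sigma$ and $1\le b\le a\le4m$. We claim that, with probability at least $5/8$, no point of $\Lambda+u$ lies within $\varepsilon$ of $\partial P$, and every such box $B$ satisfies

$$\int_Bw\le L|B|,\qquad\sup_\xi\int_{\xi+B}w\le L(m+|B|).\tag{16}$$

The expected number of points near $\partial P$ is at most $Cm\varepsilon\le1/8$, if $c$ is small. For (16), it suffices to treat the $O(\log^2n)$ dyadic boxes. The first bound follows from Markov's inequality and a union bound.

For the second bound, a translate of $B\times[-1,1]$ contains no more points of $\Lambda^*$ than $2B\times[-2,2]$ does. Slow variation and Fubini's theorem therefore give

$$\sup_\xi\int_{\xi+B}w\le Cm\Big(\int\Psi\Big)\,\#\big(\Lambda^*\cap(2B\times[-2,2])\big).$$

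By (15), the count has expectation at most $1+C|B|/m$, so Markov's inequality applies again. This proves the claim.

Condition on this event. We still have $\mathbb Ew(\xi)\le L$. By (16) and slow variation, $w(\xi)\le L$ for $|\xi|\le2$.

**The particles.** Let $Y$ consist of the first $d$ coordinates of the points of $(\Lambda+u)\cap P$. On the shifted lattice we have $\phi=1_P$, and $m\|\phi-1_P\|_1\le C$. Poisson summation gives

$$|\hat\delta_Y(\xi)-m\widehat{T_\#\varrho}(\xi)|\le w(\xi)+C.$$

At $\xi=0$, this shows that $|\#Y-m|\le L$. Delete points, or add copies of the origin, until exactly $m$ remain. Let $X=T^{-1}(Y)$. Then

$$|\widehat{T_\#\nu}(\xi)|\le\min\{w(\xi)+L,\ Cm|\xi|\}.$$

Esseen's inequality (Feller, 1971, XVI.3) states the following. If $G_0,G_1$ are distribution functions with characteristic functions $\chi_0,\chi_1$, and $G_0$ has a bounded density, then

$$\|G_1-G_0\|_\infty\le C\int_{-m}^m\frac{|\chi_1(\tau)-\chi_0(\tau)|}{|\tau|}\,d\tau+\frac{C\|G_0'\|_\infty}m.$$

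Apply it to the images of $T_\#\varrho$ and $\delta_Y/m$ under $y\mapsto y\cdot v_t$. By (14),

$$|F_\nu(\theta,t)|\le L+C\int_{1\le|\tau|\le m}w(\tau v_t)\frac{d\tau}{|\tau|}.\tag{17}$$

Taking expectations proves (3). To prove (4), split the integral into $O(\log n)$ ranges $a\le|\tau|\le2a$, with $1\le a\le m$.

**The pointwise bound.** By slow variation, $\int_{|\tau|\le2a}w(\tau v_t)\,d\tau$ is at most $C$ times the integral of $w$ over the unit neighborhood of the corresponding segment.

If $a\le m^{1/d}$, this neighborhood lies in $B_{4a,4a}$. The first bound in (16) gives $La^d\le Lam^{1-1/d}$.

If $a>m^{1/d}$, cover the neighborhood by $Cam^{-1/d}$ translates of $B_{m^{1/d},m^{1/d}}$. The second bound in (16) again gives $Lam^{1-1/d}$.

Dividing by $a$ and summing over the ranges proves the first estimate in (4).

**The bound in every direction.** Write $e_0=\sigma/|\sigma|$ and $\theta=\theta_0e_0+\theta_1e_1$, with $e_1$ a unit vector orthogonal to $e_0$. Put

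$$b=\max\{1,2a|\theta_1|\},\qquad\mathcal R=[-3a,3a]e_0+[-b,b]e_1.$$

For fixed $\tau$, substitute $s=\tau(\theta_0-t|\sigma|)$. This gives

$$\int_{|t|\le\sqrt d}\int_{a\le|\tau|\le2a}w(\tau v_t)\frac{d\tau}{|\tau|}\,dt\le\frac1{a^2|\sigma|}\int_{-2a}^{2a}\int_{-3a}^{3a}w(se_0+\tau\theta_1e_1)\,ds\,d\tau\le\frac C{|\sigma|ab}\int_{\mathcal R}w.\tag{18}$$

The last integral is two-dimensional. When $2a|\theta_1|<1$, the last step uses slow variation.

We claim that $\int_{\mathcal R}w\le Lab\,m^{1-2/d}$. By slow variation, it suffices to bound the integral over the unit neighborhood of $\mathcal R$ in $\mathbb R^d$. This neighborhood lies in $B_{4a,2b}$.

If $ab^{d-1}\le m$, then $b^d\le2m$. The first bound in (16) gives $Lab^{d-1}\le Lab\,m^{1-2/d}$.

Otherwise, choose $\kappa\in[0,1]$ such that $a_0=(2a)^\kappa$ and $b_0=b^\kappa$ satisfy $a_0b_0^{d-1}=m$. Then $1\le b_0\le a_0\le m$ and $b_0\le m^{1/d}$. The neighborhood is covered by $Cab/(a_0b_0)$ translates of $B_{a_0,b_0}$. The second bound in (16) gives

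$$\frac{Lab\,m}{a_0b_0}=Lab\,b_0^{d-2}\le Lab\,m^{1-2/d}.$$

This proves the claim. Since $|\sigma|^{-1}\le L$, inserting it into (18) and (17) proves the second estimate in (4). □

## D. Proof of Theorem 5.3

The lower bound is (10). For the upper bound, we first prove a local statement. For every flat probability density $\varrho$ and every $1\le N\le n$, there is a probability measure $\mu$ on $\Omega$ with at most $CN$ atoms and

$$\|\mu-\varrho\|_{p,q}\le LN^{-\alpha}.\tag{19}$$

If $p\le\min\{q,2\}$, use Proposition 4.3. If $p,q\ge2$, use (2). It remains to treat $q<\min\{p,2\}$, where $1-\alpha=(1-1/d)(1-1/q)$.

Run the construction of Appendix C with $m=N$, $T$ the identity and $P=\Omega\times[0,1]$, using any orientation for the boxes. Let $\phi$ be the mollification of $\varrho(y)1_P(y,z)$. Integrating by parts once in each variable gives the same majorant $\Psi$, with the coordinate basis. Mollification again changes the function by $O(\varepsilon)$ in $L^1$.

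Also require that $P$ contain at most $CN$ points of $\Lambda+u$. For large $C$, the good event still has probability at least $1/2$. For each $(y,z)\in\Lambda+u$, put mass $\phi(y,z)$ at $y$. The total mass is within $L$ of $N$, so we can adjust it to $N$ at a total variation cost of $L$. Call the result $N\mu$, and put $\nu=N(\mu-\varrho)$.

Estimate (17) now holds with $v_t=\theta$, which does not depend on $t$. Hence

$$\mathbb E\sup_t|F_\nu(\theta,t)|\le L,\qquad\sup_{\theta,t}|F_\nu(\theta,t)|\le LN^{1-1/d}.$$

It follows that $\mathbb E\|\nu\|_{p,q}^q\le LN^{(q-1)(1-1/d)}$, which proves (19).

Now take the cubes $\Omega_j$ from the proof of Theorem 5.1. Apply (19) in each with $N=\lfloor cn/J\rfloor$, and give the resulting measure mass $\pi(\Omega_j)$. For small $c$, this uses fewer than $n$ atoms. As in (9), these replacements cost at most

$$L\sum_j\pi(\Omega_j)^{1/p}N^{-\alpha}\le LJ^2n^{-\alpha}.$$

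Moving the mass outside $[-R,R]^d$ to the origin costs at most $n^{-2}$. Under Assumption 2, we have $J\le L$. Under Assumption 1 alone, use the same Taylor approximation as before, with $J\le Ln^{d\varepsilon}$. □

## E. Proof of Theorem 5.4

We use the functions $f_z$ and $g_z$ of Appendix A, now with $\int\psi=0$. Take $Bn\le N\le2^dBn$, where $B\ge2$ is a large constant chosen below. The volume argument is adapted from the theory of vector balancing (Giannopoulos, 1997).

For a set $S$ of $N-n$ cubes, define

$$\mathcal K_S=\big\{z\in[-1,1]^S:\|g_z\|_\infty\le C_1h^{-(d+1)/2}\big\},$$

where coordinates outside $S$ are zero.

**Volume of $\mathcal K_S$.** Let $Z$ be a standard Gaussian vector on $\mathbb R^S$. By (12), $g_Z(\theta,t)$ has standard deviation $O(h^{-(d+1)/2})$. Its first derivatives have standard deviation $O(h^{-(d+3)/2})$.

Cover $\mathbb S^{d-1}\times[-2\sqrt d,2\sqrt d]$ by $O(N)$ cells of diameter $h$. On each cell, Dudley's entropy bound gives $\mathbb E\sup|g_Z|\le Ch^{-(d+1)/2}$. For large $C_1$, the required bound thus holds on any given cell with probability at least $1/2$. For $|t|>2\sqrt d$ and $z\in[-1,1]^S$ it holds automatically, since $|g_z|\le Ch^{-1}Nh^{d+1}=C$.

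The events for the cells, and the events $|Z_i|\le1$, are symmetric and convex. By the Gaussian correlation inequality (Royen, 2014), the probability of their intersection is at least the product of their probabilities. Hence

$$\operatorname{vol}(\mathcal K_S)\ge\mathbb P(Z\in\mathcal K_S)\ge e^{-CN}.$$

Urysohn's inequality says that balls minimize mean width among convex bodies of given volume. It gives

$$\mathbb E\sup_{z\in\mathcal K_S}z\cdot Z\ge c_1N,$$

where $c_1>0$ does not depend on $B$ or $S$.

**One density for all $S$.** Now let $Z$ be standard Gaussian on $\mathbb R^N$. The supremum above is a $\sqrt N$-Lipschitz function of $Z$. It therefore falls below $c_1N/2$ with probability at most $e^{-c_1^2N/8}$. There are at most $(eN/n)^n$ sets $S$. For large $B$, all the suprema are at least $c_1N/2$ with probability at least $2/3$.

For a large constant $M$, we also have $\sum_i(|Z_i|-M)_+\le c_1N/4$ with probability at least $2/3$. Choose a realization with both properties, truncate its coordinates to $[-M,M]$, and divide by $M$. The resulting $\zeta\in[-1,1]^N$ satisfies

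$$\sup_{z\in\mathcal K_S}z\cdot\zeta\ge cN\qquad\text{for every }S.$$

Let $\pi$ have density $1+\frac12h^sf_\zeta$ on $[0,1]^d$. It integrates to one, takes values in $[\frac12,\frac32]$, and has $C^s$ norm at most $C_{d,s}$.

Given $\mu$ with at most $n$ atoms, choose $S$ among the cubes whose interiors contain no atom. Choose $z\in\mathcal K_S$ with $z\cdot\zeta\ge cN$. By (11),

$$ch^s\le\tfrac12h^{s+d}\|\psi\|_2^2\,z\cdot\zeta=\int f_z\,d(\pi-\mu)\le C_1h^{-(d+1)/2}\,\mathrm{SW}_{1,1}(\mu,\pi).$$

Since $h\asymp n^{-1/d}$ and $\mathrm{SW}_{1,q}\ge\mathrm{SW}_{1,1}$, this proves the lower bound. The case $s=0$, together with (2), gives the exact worst-case order. □
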